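# The least bias compatible with a given worst-case efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rousseeuw and Croux (1994) showed that k-step M-estimators pay for their efficiency with a larger maximal bias. We ask how much of this price is unavoidable when the efficiency, like the bias, is guaranteed uniformly over an ε-contamination neighborhood. We prove an explicit lower bound on the bias of all equivariant estimators, for location models with a positive density and finite Fisher information and for gaussian scale. For gaussian location with ε < 0.1, the bound is attained at every feasible worst-case efficiency above 2/π, so there it is the exact trade-off.

## 1 Introduction

The maximal bias of an estimator measures how far a fraction ε of outliers can move it. Rousseeuw and Croux (1994) computed it for k-step M-estimators of location and scale, and found that the steps which raise the efficiency also raise the bias. Their examples leave open whether some other estimator could do much better.

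If efficiency is required only at the exact model, there is asymptotically no price at all. The sample mean, pulled back to within $n^{-1/4}$ of the median, is fully efficient at the gaussian distribution and has the asymptotic bias of the median. (For related devices see He and Wang 1996 and Gervini and Yohai 2002.) We therefore require the variance bound on the same neighborhood as the bias bound, asymmetric contamination included.

Huber (1964) minimized the maximal bias, and separately the maximal variance under symmetric contamination. Hampel's problem gives the trade-off for infinitesimal contamination (Hampel et al 1986, Rieder 1994). For fixed ε, the closest results concern M-estimators. Martin and Zamar (1993) minimized their bias subject to an efficiency at the model, and Fraiman, Yohai and Zamar (2001) optimized functions of their bias and variance over the full neighborhood. In other models, bias–variance bounds for all estimators were derived from the Cramér–Rao inequality by Low (1995) and by Derumigny and Schmidt-Hieber (2023), whose approach we borrow.

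This note gives a formula for the trade-off at fixed ε among all equivariant estimators. Put a mass $y$ of outliers on the right and $\varepsilon-y$ on the left, and let $\gamma(y)$ be the smallest range of an influence function that meets the variance bound in that situation. For gaussian location, ε < 0.1 and any feasible worst-case efficiency above 2/π, the least possible maximal bias is
$$\tfrac12\int_0^\varepsilon\gamma(y)\,dy .$$
The k-step estimators with Huber's ψ-function pay at least the maximum of γ, whereas the best estimator pays its average.

Section 2 treats location, and Section 3 gives the lower bound for scale. Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Estimation of location

We assume that

**(F)** $F$ has a positive, absolutely continuous density $f$, and its score $\Lambda=-f'/f$ satisfies $I=E\Lambda^2<\infty$.

Expectations without a subscript are under $F$. Fix $0<\varepsilon<1/2$, put $\kappa=1-\varepsilon$, and let $\mathcal F(\theta)$ be the set of all distributions $\kappa F(\cdot-\theta)+\varepsilon H$. A sequence of translation equivariant estimators $T_n$ has *worst-case variance at most* $V$ if there are numbers $t_n(G)$ with
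$$\limsup_{n}\ \sup_{G\in\mathcal F(0)}E_G\min\{n(T_n-t_n(G))^2,K\}\le V\quad\text{for every }K<\infty. \tag{2.1}$$
The truncation is needed because a sample may consist of outliers only. The *maximal bias* is $B=\limsup_n\sup_G|t_n(G)|$, and the *worst-case efficiency* is $e=1/(IV)$. For a uniformly asymptotically normal functional $T$ one takes $t_n(G)=T(G)$, which gives the usual bias curve.

Let $0\le y\le\varepsilon$ and $0<q\le q_0=\kappa E\Lambda_+$. There are unique $u,v\ge0$, continuous in $(q,y)$, such that
$$\kappa E(\Lambda-v)_+=q+yv,\qquad \kappa E(-\Lambda-u)_+=q+(\varepsilon-y)u. \tag{2.2}$$
With the clipped score $\psi=\min(v,\max(\Lambda,-u))$, put
$$A=\kappa E\psi^2+yv^2+(\varepsilon-y)u^2,\qquad a=\kappa E[\psi\Lambda],$$
and define
$$\gamma(y)=\sup_{0<q\le q_0}\frac{1-\sqrt{VA}}{q}. \tag{2.3}$$

**Proposition 1.** *Under* (F), *every equivariant sequence satisfying* (2.1) *has*
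$$2B\ \ge\ \limsup_n\Big(\sup_G t_n(G)-\inf_G t_n(G)\Big)\ \ge\ \int_0^\varepsilon\gamma(y)\,dy. \tag{2.4}$$

To interpret γ, call a function $\chi$ with bounds $\chi_-\le\chi\le\chi_+$ *admissible at* $y$ if two conditions hold. First, $\kappa E[\chi\Lambda]=1$. Second, the variable that equals $\chi(X)$, $\chi_+$, $\chi_-$ with probabilities $\kappa$, $y$, $\varepsilon-y$ has variance at most $V$. Lemma 1 in the Appendix shows that then $\chi_+-\chi_-\ge\gamma(y)$. It also shows that if $A=Va^2$ for some $q<q_0$, then $\psi/a$ is admissible and
$$\gamma(y)=(u+v)/a. \tag{2.5}$$
So $\gamma(y)$ is the value of a problem of Hampel's type.

Now let $F=\Phi$. Huber's minimax variance for symmetric contamination is $V^*=1/(\kappa(2\Phi(c^*)-1))$, where $2\kappa E(X-c^*)_+=\varepsilon c^*$. The integral in (2.4) is infinite for $V<V^*$. Our main result is that the bound cannot be improved.

**Proposition 2.** *Let $F=\Phi$, $0<\varepsilon<0.1$ and $V^*\le V<\pi/2$. Then the integral in* (2.4) *is finite, and some equivariant sequence satisfying* (2.1) *has*
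$$B=\tfrac12\int_0^\varepsilon\gamma(y)\,dy .$$

We compare this with the estimators of Rousseeuw and Croux. They start from the median $T^0$, whose maximal bias is $b=\Phi^{-1}(1/(2\kappa))$, and set
$$T^k(G)=T^{k-1}(G)+E_G\psi_c(X-T^{k-1}(G))/E\psi_c',$$
where $\psi_c(x)=\min(c,\max(x,-c))$. We write $T^\infty$ for the fully iterated M-estimator.

**Proposition 3.** *Let $F=\Phi$, $0<\varepsilon<0.1$ and $V^*<V<\pi/2$. For any $c>0$ and $0\le k\le\infty$, if $T^k$ satisfies* (2.1), *then its maximal bias is at least*
$$\frac\varepsilon2\max_y\gamma(y)\ >\ \tfrac12\int_0^\varepsilon\gamma(y)\,dy .$$

Table 1 illustrates the limiting case $V=V^*$ at ε = 0.05, using the symmetry $\gamma(y)=\gamma(\varepsilon-y)$. The least possible bias is about 0.083. The median has 0.066, and $(\varepsilon/2)\max\gamma$ is about 0.088. In this example roughly three quarters of the extra bias of Huber's estimator is unavoidable.

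**Table 1.** Rounded solutions of (2.2) and $A=Va^2$ for ε = 0.05 and $V=V^*\approx1.256$. The first row is the limit $q\to0$.

| $y$ | $u$ | $v$ | $\gamma(y)$ |
|---|---|---|---|
| 0.025 | 1.40 | 1.40 | 3.51 |
| 0.0375 | 1.30 | 1.08 | 3.29 |
| 0.05 | 1.20 | 0.89 | 3.15 |

## 3 Estimation of scale

Consider the model $\Phi(x/\sigma)$ and positive scale equivariant estimators $S_n$. Suppose that $\log S_n$ satisfies (2.1) over the ε-neighborhood of Φ, with centering constants $\log s_n(G)$. The explosion and implosion biases are $B^+=\limsup_n\sup_G s_n(G)$ and $B^-=\liminf_n\inf_G s_n(G)$. The worst-case efficiency is $e=1/(2V)$.

**Proposition 4.** *Let γ be given by* (2.3) *with $\Lambda=X^2-1$ and $X$ standard gaussian. Then*
$$\log(B^+/B^-)\ \ge\ \int_0^\varepsilon\gamma(y)\,dy .$$
*In particular, as $e\uparrow1$ and uniformly in ε,*
$$\log(B^+/B^-)\ \ge\ (1-o(1))\,\varepsilon\log\frac1{1-e}. \tag{3.1}$$

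For gaussian location the same calculation gives $B\ge(1-o(1))\,\varepsilon\sqrt{2\log(1/(1-e))}$. In both models the unavoidable bias per unit of contamination tends to infinity with the efficiency, and the bound grows faster for scale.

## 4 Concluding remarks

Once efficiency is required under contamination, the extra bias observed by Rousseeuw and Croux cannot be removed by changing the number of steps or by leaving the class of M-estimators.

We have proved attainment only for gaussian location with ε < 0.1 and $V<\pi/2$. Some restriction is necessary, since for very large $V$ the bound in Proposition 1 falls slightly below $b$, the minimax bias of Huber (1964). We do not claim that the bound for scale is attained.

The estimator in Proposition 2 depends on ε and $V$ and is not meant for computation. Its analysis rests on one-step M-estimates with asymmetric clipping, see (5.10), which may help in finding a practical version.

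## 5 Appendix: proofs

We write $L=\sqrt V$, $w=u+v$, and $d(G,G')=2\|\sqrt g-\sqrt{g'}\|_2$ for distributions with densities $g,g'$.

**Proof of Proposition 1.** Let $W$ be the middle term of (2.4).

*Step 1: a Cramér–Rao inequality along a path.* Suppose that $G_\theta\in\mathcal F(\theta)$ for $0\le\theta\le\Theta$, and that $d(G_\theta,G_{\theta'})\le|\sigma(\theta)-\sigma(\theta')|$, where σ is continuous and nondecreasing with $\sigma(0)=0$. We claim that
$$\Theta\le W+L\sigma(\Theta). \tag{5.1}$$
This is a truncated version of the path inequalities of Derumigny and Schmidt-Hieber (2023).

Fix $V'>V$ and $K>2\sqrt{V'}$, and let $Y=\sqrt nT_n$. For $G=G_\theta$, let $\mu=\mu(G)$ solve $E_G\psi_K(Y-\mu)=0$, and put $\nu=\sqrt n\,(\theta+t_n(G(\cdot+\theta)))$. By (2.1), for large $n$ and all θ,
$$E_G\psi_K^2(Y-\mu)+\psi_K^2(\nu-\mu)=E_G[\psi_K(Y-\mu)-\psi_K(\nu-\mu)]^2\le V'.$$
Hence $|\mu-\nu|\le\sqrt{V'}$. By Chebyshev's inequality, the nonincreasing function $m\mapsto E_G\psi_K(Y-m)$ has slope at most $-(1-4V'/K^2)$ on $|m-\mu|\le K/2$.

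Let $G'$ be another point of the path, and let $h\le\sqrt n\,d(G,G')/2$ be the $L^2$ distance between the root densities of the two samples. Cauchy–Schwarz gives $|E_{G'}\psi_K(Y-\mu(G))|\le h(2\sqrt{V'}+Kh)$. For small $h$ it follows that
$$|\mu(G')-\mu(G)|\le h(2\sqrt{V'}+Kh)/(1-4V'/K^2).$$
Sum over ever finer partitions of the path and divide by $\sqrt n$. Letting $n\to\infty$, then $K\to\infty$ and $V'\downarrow V$, proves (5.1).

*Step 2: the path.* Take a step function $q(y)$ with values in $(0,q_0]$. Let $y(\theta)$ decrease from ε to 0 according to $y'=-q(y)$, which takes time $\Theta=\int_0^\varepsilon dy/q$. Let $u_\theta,v_\theta$ solve (2.2), and define
$$h^+_\theta(x)=\kappa\int_\theta^\Theta(\Lambda(x-s)-v_s)_+\,f(x-s)\exp\Big(-\int_\theta^s v\Big)ds,$$
$$h^-_\theta(x)=\kappa\int_0^\theta(-\Lambda(x-s)-u_s)_+\,f(x-s)\exp\Big(-\int_s^\theta u\Big)ds .$$
These are time-dependent analogues of the exponential tails of Huber's least favorable density. By (2.2), their masses satisfy
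$$m_+'=v(m_+-y)-q,\qquad m_-'=q-u(m_--\varepsilon+y),\qquad m_+(\Theta)=m_-(0)=0.$$
So $m_+=y$ and $m_-=\varepsilon-y$, and $g_\theta=\kappa f(\cdot-\theta)+h_\theta^++h_\theta^-$ is a density in $\mathcal F(\theta)$. Differentiation gives
$$\partial_\theta g_\theta=\kappa(\psi f)(\cdot-\theta)+vh_\theta^+-uh_\theta^- .$$
By Cauchy–Schwarz, $\int(\partial_\theta g_\theta)^2/g_\theta\le A$. Thus (5.1) holds with $\sigma'=\sqrt A$, and
$$W\ge\int_0^\Theta(1-\sqrt{VA})\,d\theta=\int_0^\varepsilon\frac{1-\sqrt{VA}}{q}\,dy .$$
The integrand is continuous in $(q,y)$ and positive at $q=q_0$. By monotone convergence, the supremum over step functions is $\int_0^\varepsilon\gamma$. □

**Lemma 1.** *We have $a=A+wq$. Every χ admissible at $y$ satisfies $\chi_+-\chi_-\ge\gamma(y)$. If $A=Va^2$ for some $q<q_0$, then $\psi/a$ is admissible and* (2.5) *holds.*

*Proof.* Give ψ the values $v$ and $-u$ on the two outlier masses. By (2.2) it then has mean zero and variance $A$. Since $\Lambda=\psi+(\Lambda-v)_+-(-\Lambda-u)_+$,
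$$\kappa E[\chi\Lambda]\le\kappa E[\chi\psi]+\chi_+(q+yv)-\chi_-(q+(\varepsilon-y)u)=\operatorname{Cov}(\chi,\psi)+q(\chi_+-\chi_-).$$
For $\chi=\psi$ this is an equality, so $a=A+wq$. For admissible χ it gives $1\le\sqrt{VA}+q(\chi_+-\chi_-)$. If $A=Va^2$, then $\psi/a$ is admissible, and its range $w/a$ equals $(1-\sqrt{VA})/q$. □

In Lemmas 2 to 4 we assume $F=\Phi$, ε < 0.1 and $V^*<V<\pi/2$. We write $\bar\Phi=1-\Phi$, $D(x)=E(X-x)_+=\varphi(x)-x\bar\Phi(x)$, and
$$c=\frac w2,\qquad z=\frac{u-v}2,\qquad P_+=\kappa\bar\Phi(v)+y,\qquad P_-=\kappa\bar\Phi(u)+\varepsilon-y .$$
Now $a=\kappa(\Phi(v)-\Phi(-u))$. Also $b<0.14$, and $b\varphi(b)\le\varepsilon/(2\kappa)$ gives $b<1.27\varepsilon/\kappa$.

**Lemma 2.** *There are $C^1$ functions $u,v,y,q$ on an interval $[0,\tau]$ that satisfy* (2.2) *and $A=Va^2$, with $y(0)=\varepsilon$, $y(\tau)=\varepsilon/2$, $z(\tau)=0$, and $z>0$ on $[0,\tau)$. Moreover*
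$$y'=-q<0,\qquad P_+v'-P_-u'=wq,\qquad w'/w-a'/a=z, \tag{5.2}$$
$$2.1b\le v\le u\le5v/3,\qquad v'\ge0,\qquad u'\le1,\qquad (z/w)'\le0. \tag{5.3}$$

*Proof.* Let $\mathcal R$ be the set of $(u,v,y)$ with $0<v\le u\le c^*$ and $\varepsilon/2\le y\le\varepsilon$ for which $A=Va^2$ and (2.2) holds for some real $q$. Put
$$p_+=\kappa\varphi(v),\qquad p_-=\kappa\varphi(u),\qquad \alpha_\pm=1/w-p_\pm/a .$$
Then $q=p_+-vP_+=p_--uP_-$. Steps 1 to 3 are estimates on $\mathcal R$.

*Step 1: the asymmetry.* Subtracting the equations (2.2) gives
$$\kappa\int_v^u\bar\Phi=\kappa D(v)-\kappa D(u)=w(y-\varepsilon/2)-\varepsilon z\le\varepsilon v. \tag{5.4}$$
Since $\bar\Phi$ is convex on $(0,\infty)$,
$$z/c\le\varepsilon/(2\kappa\bar\Phi(c)+\varepsilon). \tag{5.5}$$
From $u\le c^*$ we get $\kappa D(u)\ge\varepsilon u/2$, so $D(v)/D(u)\le1+2v/u$. Boyd (1959) proved that $\bar\Phi(x)/\varphi(x)\ge\pi/((\pi-1)x+\sqrt{x^2+2\pi})$ for $x\ge0$. Equivalently, $-D'/D\ge(x+\sqrt{x^2+2\pi})/2$. Integrating this convex bound over $[v,u]$ yields
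$$z\big(c+\sqrt{c^2+2\pi}\big)-\log\frac{3c-z}{c+z}\le0. \tag{5.6}$$
In particular $s=cz\le\frac12\log3<0.55$. We claim that
$$z\le c/4\quad\text{and}\quad s+\tfrac56s^2\le1-\exp(-c^2/3). \tag{5.7}$$

- For $c\le0.93$, (5.5) gives $z\le0.24c$. The function $1-\exp(-t/3)-0.24t-0.048t^2$ is concave, vanishes at 0, and exceeds 0.006 at $t=0.93^2$.
- For $0.93\le c\le2.5$, the left side of (5.6) increases in $z$. At $z=0.225$ it is convex in $c$, with value above 0.012 and slope above −0.001 at $c=0.93$. Hence $z<0.225$. The function $1-\exp(-c^2/3)-0.225c-0.0422c^2$ increases on $[0.93,\sqrt{1.5}]$, is concave afterwards, and exceeds 0.004 at both 0.93 and 2.5.
- For $c\ge2.5$, the bound $s<0.55$ suffices.

This proves (5.7), and in particular $u\le5v/3$.

Jensen's inequality gives $a/w\ge\kappa\varphi(0)\exp(-z^2/2-c^2/6)$. Therefore $wp_\pm/a\le\exp(\pm s-c^2/3)<1$, so $\alpha_\pm>0$. Using $\cosh s-1\le\frac s2\sinh s$, we also get
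$$u\alpha_-+v\alpha_+-uz\ \ge\ 1-\exp(-c^2/3)-s-R,$$
where
$$R=\exp(-c^2/3)\big(\tfrac12-c^{-2}\big)s\sinh s+s^2c^{-2}.$$
Here $R\le\frac56s^2$. For $c^2\le2$ this follows from $\sinh s\ge s$ and $\exp(-c^2/3)\ge1-c^2/3$. For $c^2\ge2$ it follows from $\sinh s\le1.06s$. By (5.7),
$$u\alpha_-+v\alpha_+\ge uz. \tag{5.8}$$

*Step 2: the width.* If $c\ge0.4$, then $v\ge0.3>2.1b$. If $c<0.4$, then (5.5) gives $z/c\le1.452\varepsilon$. Since ψ, with its outlier values, has mean zero,
$$A=uv-\kappa E[(v-X)(X+u)]_+\ge uv-\kappa\varphi(0)w^3/6 .$$
On the other hand $A<\pi a^2/2\le\kappa^2c^2$. Hence $0.532\kappa c>1-\kappa^2-(z/c)^2\ge1.689\varepsilon$. This gives $v\ge0.854c>2.7\varepsilon/\kappa>2.1b$. In particular $\mathcal R$ is compact.

*Step 3: the size of $q$.* We have $q=u(y-\varepsilon/2)+\delta$, where $\delta=\kappa D(u)-\varepsilon u/2\ge0$. By (5.4), $y=\varepsilon/2$ exactly when $z=0$. So $q=0$ would force $u=v=c^*$ and $V=V^*$, and therefore $q>0$. Again by (5.4),
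$$uwq=\kappa\int_v^u\big[u\varphi(u)+u^2(\bar\Phi(x)-\bar\Phi(u))\big]dx+2uv\delta\ \ge\ p_+-p_- . \tag{5.9}$$
The inequality holds because $x\varphi(x)=u\varphi(u)+\int_x^u(t^2-1)\varphi(t)\,dt$.

*Step 4: the curve.* For $y=\varepsilon/2$ and $u=v$, the ratio $A/a^2$ tends to $\pi/(2\kappa^2)$ as $u\to0$ and equals $V^*$ at $u=c^*$. So $\mathcal R$ contains such a point, and we solve (5.2) backwards from it. Since $a'=p_+v'+p_-u'$, the system reads
$$v'=\frac{wq\alpha_-+zP_-}{\Delta},\qquad u'=\frac{zP_+-wq\alpha_+}{\Delta},\qquad \Delta=\alpha_+P_-+\alpha_-P_+>0 .$$
The second equation of (5.2) keeps the two values of $q$ in (2.2) equal. The ratio $A/a^2$ is also preserved, because
$$A'=2vP_+v'+2uP_-u'+2zwq=2a'-2wq(w'/w-z)=2Aa'/a .$$

Where $z=0$ we have $z'<0$. Where $u=c^*$ we have $z>0$ and $\delta=0$. Then (5.4), the convexity of $\bar\Phi$ and $uP_-\le vP_+$ give
$$q=u(y-\varepsilon/2)\le uz(P_++P_-)/w\le zP_+ ,$$
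so $u'>0$ because $w\alpha_+<1$. The backward solution can therefore leave $\mathcal R$ only at $y=\varepsilon$. It gets there in finite time, since $q$ is bounded away from zero on $\mathcal R$.

Clearly $v'\ge0$. Finally, (5.8) and (5.9) give
$$\Delta(1-u')=\alpha_+(P_-+wq)+P_+(\alpha_--z)\ge\frac{P_+}{u}(v\alpha_++u\alpha_--uz)\ge0,$$
$$\Delta(uv'-vu')=wq(u\alpha_-+v\alpha_+)-z(p_+-p_-)\ge0 .$$
The last inequality says that $(z/w)'\le0$. □

By (2.5) and (5.2), $(\log\gamma)'=z$ along this curve. So $\gamma(y)$ is strictly decreasing on $[\varepsilon/2,\varepsilon]$.

A distribution may lie in the neighborhoods of two centers without lying in those of the centers between them. The next lemma deals with this. Let $\mathcal K(t)$ be the set of absolutely continuous $G$ that belong to $\mathcal F(\theta')\cap\mathcal F(\theta'')$ for some $\theta'\le t\le\theta''$.

**Lemma 3.** *Let $2.1b\le v\le u\le5v/3$, and let $\omega\ge0$ be concave on $[-u,v]$ and zero elsewhere. Then $E_G\,\omega(X-t)\ge\kappa E\omega$ for all $G\in\mathcal K(t)$.*

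*Proof.* Take $t=0$ and $\sup\omega=1$. The set $\{\omega>\lambda\}$ is a subinterval of $[-u,v]$ of length at least $(1-\lambda)w$. Such an interval has least gaussian measure when it starts at $-u$. Hence
$$E\omega\ge J=w^{-1}\int_{-u}^v(v-x)\varphi(x)\,dx .$$
If $v\ge\frac12$, then $J\ge\frac38(2\Phi(\frac12)-1)>2b\varphi(0)$. If $v<\frac12$, then $\partial J/\partial u\ge\varphi(u)-\varphi(0)/2>0$, so $J\ge\Phi(v)-\frac12\ge\frac{23}{24}v\varphi(0)>2b\varphi(0)$. Thus the probability density $\omega\varphi/E\omega$ is at most $1/(2b)$.

Put $\beta=(\theta''-\theta')/2$, which we may assume positive. The density of $G$ is at least $\kappa\varphi\exp(\ell)$, where
$$\ell(x)=\max(\theta'x-\theta'^2/2,\ \theta''x-\theta''^2/2).$$
Integration gives $2\kappa\Phi(\beta)\le1$, so $\beta\le b$. The function $\ell$ is convex, takes equal values at $\pm\beta$, and has integral zero over $[-\beta,\beta]$. Among densities bounded by $1/(2\beta)$, the uniform density on $[-\beta,\beta]$ therefore minimizes the mean of $\ell$. So $E[\omega\ell]\ge0$, and Jensen's inequality gives $E[\omega\exp(\ell)]\ge E\omega$. □

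A *chain* consists of centers $\theta_0,\dots,\theta_N$ and absolutely continuous $G_0,\dots,G_{N+1}$ with $G_i,G_{i+1}\in\mathcal F(\theta_i)$. Its length is $\sum_i d(G_i,G_{i+1})$. From now on $W=\int_0^\varepsilon\gamma$.

**Lemma 4.** *Every chain of length σ satisfies $\theta_N-\theta_0\le W+L\sigma$.*

*Proof.* Assume $\theta_0=0<\theta_N=\Theta$. For $0\le t<\Theta$ select $G_i$, where $i$ is the first index with $\theta_i>t$. This gives times $0=t_0<\dots<t_M=\Theta$ and distributions $H_j$ with $H_j\in\mathcal K(t)$ for all $t\in[t_{j-1},t_j]$, and with $\sum d(H_j,H_{j+1})\le\sigma$.

Let $\psi_t$ be the clipped score at time $t$ on the curve of Lemma 2, all parameters being kept constant after time τ. For $t\in[t_{j-1},t_j]$ put $m=E_{H_j}\psi_t(X-t)$ and $\sigma_j=\sum_{i<j}d(H_i,H_{i+1})$. We first prove that the one-step estimate $t+m/a$ satisfies
$$t+\frac ma\ \le\ \int_{y(t)}^\varepsilon\gamma+L\sigma_j . \tag{5.10}$$

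Lemma 3 with $\omega=[(v-x)(x+u)]_+$ gives $0<E_{H_j}\psi_t^2(X-t)\le A-2zm$. Define
$$r=\sqrt{A-2zm},\qquad Q=2m/(\sqrt A+r).$$
Then $r=\sqrt A-zQ$, $m=\sqrt A\,Q-zQ^2/2$, and $Q\ge m/\sqrt A$.

At $t=0$, the distribution $H_1$ lies in some $\mathcal F(\theta')$ with $\theta'\le0$. So $m\le\kappa E\psi_0+\varepsilon v=0$, and $Q\le0$.

When $H_j$ is replaced by $H_{j+1}$ at time $t_j$, Cauchy–Schwarz gives
$$(Q_{j+1}-Q_j)\frac{r_j+r_{j+1}}2=m_{j+1}-m_j\le d(H_j,H_{j+1})\frac{r_j+r_{j+1}}2 .$$
So $Q$ increases by at most $d(H_j,H_{j+1})$.

Between replacements and for $t<\tau$, the derivative of $\psi_t(X-t)$ is the following function of $x=X-t$:
$$v'1_{x>v}-u'1_{x<-u}-1_{[-u,v]}(x)=\frac{w'}w\psi_t(x)+\frac{uv'-vu'}w-\omega(x).$$
Here ω vanishes outside $[-u,v]$ and is linear inside, with end values $1-u'$ and $1+v'$. These are nonnegative by (5.3). Averaging this identity over $\kappa\Phi$ and the two outlier masses shows that
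$$(uv'-vu')/w-\kappa E\omega=P_+v'-P_-u'-a=-A .$$
Lemma 3 now yields $m'\le(w'/w)m-A$. Substitute $m=\sqrt A\,Q-zQ^2/2$ and $(\sqrt A)'=\sqrt A\,(w'/w-z)$ to obtain
$$rQ'\le-r\sqrt A+\tfrac12w\,(z/w)'\,Q^2 .$$
By (5.3), $LQ'\le-L\sqrt A=-A/a=\gamma q-1$. For $t>\tau$, Lemma 3 with $\omega=1_{[-u,v]}$ gives $m'\le-a$, that is, $LQ'\le-1$. Adding up these changes and using $m/a\le LQ$ proves (5.10).

Now take $t=\Theta/2$. Apply (5.10) to the sequence $H_j$, and to its reversed mirror image under $x\mapsto\Theta-x$, with the same $H_j$ at time $t$. Adding the two inequalities gives
$$\Theta+a^{-1}E_{H_j}[\psi_t(X-t)+\psi_t(t-X)]\le2\int_y^\varepsilon\gamma+L\sigma .$$
The function $\psi_t(x)+\psi_t(-x)+2z$ is nonnegative and concave on $[-u,u]$, and zero elsewhere. By Lemma 3 and (5.4), the expectation above is at least $2\kappa E\psi_t-2\varepsilon z=-2w(y-\varepsilon/2)$. Therefore
$$\Theta-L\sigma\le2\int_y^\varepsilon\gamma+2\gamma(y)(y-\varepsilon/2)\le W,$$
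because γ is symmetric about ε/2 and decreasing on $[\varepsilon/2,\varepsilon]$. □

**Proof of Proposition 2.** A diagonal argument shows that a limit of attainable pairs of bias and variance bounds is attainable.

Let first $V>V^*$, and take $\varepsilon'>\varepsilon$ close to ε. Primes now refer to the level $\varepsilon'$. The optimal functions $\psi/a$ are uniformly bounded in $y$. After multiplication by $\kappa/\kappa'$ they are admissible at $y\varepsilon'/\varepsilon$, for a variance bound $V'$ that tends to $V$ as $\varepsilon'\downarrow\varepsilon$. By Lemma 1, $\limsup W'\le W$. So it suffices to attain the bounds $(W'/2,V')$ at level ε.

*Step 1: a functional.* Following the extension formula of McShane (1934), put
$$T(G)=W'/2+\inf(\theta_0+L'\sigma),$$
the infimum being over all level-$\varepsilon'$ chains that end at $G$. For absolutely continuous $G,\tilde G\in\mathcal F'(\theta)$ we have
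$$|T(G)-\theta|\le W'/2,\qquad |T(G)-T(\tilde G)|\le L'd(G,\tilde G). \tag{5.11}$$
Indeed, the trivial chain gives the upper bound on $T(G)$. Any chain ending at $G$ can be extended by the center θ and the distribution $G$ or $\tilde G$. The first extension and Lemma 4 give the lower bound, and the second gives the Lipschitz bound.

*Step 2: a local estimator.* Fix $R\ge1$, and $\eta>0$ with $(1-\eta)^3\kappa\ge\kappa'$. Choose a bounded interval and a density $k_0$ such that $\eta k_0\ge\varphi(\cdot-\theta)$ outside the interval for all $|\theta|\le2R$. Cut the interval into finitely many cells $C_j$, on each of which every such $\varphi(\cdot-\theta)$ has infimum at least $1-\eta$ times its supremum. Let $k_j$ be $\eta k_0$ plus $1-\eta$ times the uniform density on $C_j$. Add the two outer half-lines as cells, with $k_j=k_0$.

Let $\mathcal P_\theta$ be the set of probability vectors with $p_j\ge(1-\eta)\kappa\Phi(C_j-\theta)$ for all $j$. For $p\in\mathcal P_\theta$ and $|\theta|\le2R$, the mixture $\sum p_jk_j$ lies in $\mathcal F'(\theta)$. Put $S(p)=T(\sum p_jk_j)$ for such $p$, and $S(p)=0$ otherwise. Markov kernels do not increase $d$. So by (5.11), on $\mathcal P_\theta$ the function $S$ is within $W'/2$ of θ and is $2L'$-Lipschitz in $\sqrt p$.

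Let $G\in\mathcal F(\theta)$ have cell probabilities $p$ and empirical frequencies $\hat p$. Let $\mathcal E$ be the event $\|G_n-G\|_\infty\le\delta_0$, where $G_n$ is the empirical distribution function. If $\delta_0$ is small, then $\hat p\in\mathcal P_\theta$ on $\mathcal E$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $P(\mathcal E)\to1$ and $nE_G\|G_n-G\|_\infty^2$ is bounded, uniformly in $G$.

The $p_j$ are bounded away from zero. Hence $2\sqrt n(\sqrt{\hat p}-\sqrt p)$ approaches a centered gaussian vector with covariance at most the identity, uniformly in $G$ and in quadratic Wasserstein distance. Extend $S$ from $\mathcal P_\theta$ as a Lipschitz function of $\sqrt p$, and apply the gaussian Poincaré inequality. This gives, uniformly in $G$ and $|\theta|\le2R$,
$$nE_G\big[(S(\hat p)-E_G[S(\hat p)\mid\mathcal E])^2\,1_{\mathcal E}\big]\le V'+o(1). \tag{5.12}$$

*Step 3: equivariance.* Let $S^{(s)}$ be $s$ plus the local estimate computed from the data $X_i-s$. Let $M_n$ be the sample median and $\lambda(x)=R^{-1}(1-|x|/R)_+$. The estimator
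$$T_n=\int\lambda(s-M_n)\,S^{(s)}\,ds$$
is equivariant.

Take $G\in\mathcal F(0)$, with median $M\in[-b,b]$. Since $G\ge\kappa\Phi$, for small $\delta_0$ we have $|M_n-M|\le C\|G_n-G\|_\infty$ and $|M_n|\le1$ on $\mathcal E$, with $C$ an absolute constant. On that event only $|s|\le2R$ contributes, and $|S^{(s)}|\le W'/2$. Replacing $M_n$ by $M$ then changes $T_n$ by at most $W'|M_n-M|/R$.

Put $t_n(G)=\int\lambda(s-M)E_G[S^{(s)}\mid\mathcal E]\,ds$, so that $|t_n(G)|\le W'/2$. By (5.12) and Minkowski's inequality, (2.1) holds with the bound $(L'+O(1/R))^2$. Letting $R\to\infty$ settles the case $V>V^*$, equality of the bias following from Proposition 1.

Finally let $V\downarrow V^*$. By (2.3), γ increases to its value at $V^*$. It stays below $2c^*/(\kappa(2\Phi(c^*)-1))$, because its maximum is at $y=\varepsilon/2$, where $u=v\le c^*$. One more diagonal argument gives the case $V=V^*$. (For $V<V^*$, γ is infinite near $y=\varepsilon/2$, since $A\to1/V^*$ as $(q,y)\to(0,\varepsilon/2)$.) □

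**Proof of Proposition 3.** Let $G$ put outlier mass ε/2 at each of $\pm x$, with $x>c$. All iterates vanish at $G$. The usual linearization shows that $T^k$ is asymptotically normal there, with influence function
$$\chi_0=\operatorname{sign}/(2\kappa\varphi(0)),\qquad \chi_k=\varepsilon\chi_{k-1}+\psi_c/E\psi_c',\qquad \chi_\infty=\psi_c/(\kappa E\psi_c').$$
By (2.1), $\chi_k$ is admissible at $y=\varepsilon/2$. Lemma 1 gives $2\chi_k(\infty)\ge\gamma(\varepsilon/2)=\max\gamma$.

Rousseeuw and Croux (1994, equations (2.5)–(2.7)) give the maximal biases as $B_0=b$,
$$B_k=B_{k-1}+\frac{\kappa E\psi_c(X-B_{k-1})+\varepsilon c}{E\psi_c'},\qquad \kappa E\psi_c(X-B_\infty)+\varepsilon c=0 .$$
We have $E\psi_c(X-t)\ge-tE\psi_c'$ for $t\ge0$, and $b\ge\varepsilon\chi_0(\infty)$. Hence $B_k\ge\varepsilon\chi_k(\infty)$, by induction for finite $k$ and directly for $k=\infty$. The strict inequality holds because γ is strictly decreasing on $[\varepsilon/2,\varepsilon]$. □

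**Proof of Proposition 4.** The variable $\log|X|$ follows a location model satisfying (F), with score $X^2-1$ and $I=2$. Attaching independent random signs to the observations does not change $d$. So the proof of Proposition 1 applies to $\log S_n$ and gives the first assertion.

For (3.1), note that (2.2) implies
$$\kappa I\ge\kappa E\psi^2+2\kappa E[\psi(\Lambda-\psi)]\ge A+2wq .$$
If $e>\kappa$, then $VA\le\kappa/e<1$ for every $q$, so γ is infinite. Otherwise $\varepsilon\le1-e$, and for $e$ near 1 we may take $q=1-e$. Then
$$\gamma(y)\ge\frac{1-VA}{2q}\ge Vw-\frac1{2e}.$$
By (2.2), $\kappa E(X^2-1-v)_+\le(1-e)(1+v)$. This forces $v\ge(2-o(1))\log(1/(1-e))$, uniformly in $y$ and ε. Since $V\ge1/2$, (3.1) follows. □
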